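# Isotropic Noise Injection is Martingale Robust for Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Tikhonov regularization arises from adding isotropic noise to the data and, as Li, Lin, Blanchet and Nguyen showed, from playing against a martingale adversary. We show that these two constructions stay linked beyond quadratic losses. For any rotation-invariant noise $Y$ in dimension at least three and any convex loss, the noisy risk bounds the risk against a martingale adversary whose random budget is distributed as $|Y_1|$. The bound is an identity for all linear models. We characterize every budget that a given noise certifies, also under perturbed martingale constraints, and we find the exact worst-case gap for an average quadratic budget. The same tool shows that the sharp scalar sub-Gaussian comparison constant of Davis and Power holds in every dimension for vectors with a sub-Gaussian norm.

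## 1 Introduction

Perturbing the training data is a classical way to regularize a model. For least squares, independent isotropic noise produces the Tikhonov penalty [3]. Li, Lin, Blanchet and Nguyen [14] obtained the same penalty from distributionally robust optimization (DRO), with an optimal transport adversary whose perturbation has conditional mean zero. Both derivations use only second moments, and for other convex losses [14] gives bounds in terms of curvature.

*Which martingale adversaries does noise injection protect against when the loss is merely convex?* This is a question about the convex order. In one dimension it can be settled by testing hinge functions. Davis and Power [8] found in this way the smallest Gaussian dominating all centered variables with a standard sub-Gaussian tail, and general tail envelopes are studied in [13]. In higher dimensions, comparing all projections is not enough [10]. Van Handel [11] proved a dimension-free comparison for vectors with sub-Gaussian marginals, with an unspecified constant.

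We answer the question exactly when the adversary is handed a random budget: the noise protects against a budget the size of one of its own coordinates, and no more. The closest earlier results are two special cases from other fields. One is Linhart's theorem that segments minimize mean width for a given circumradius [15, 7]. The other is the theorem of Zhang and Chitambar [20] and Renner [17] that all qubit measurements become jointly measurable at visibility $1/2$.

Our contributions are as follows.

- We prove that noise injection bounds a martingale DRO risk for every convex loss, and equals it for every linear model.
- We characterize all certified budgets, including under perturbed martingale constraints.
- We compute the largest possible excess of the DRO risk of [14] over the noisy risk.
- For Gaussian noise, we treat adversaries restricted only by a tail bound on their norm. The scalar noise level suffices in every dimension up to a factor $6/5$, and with no loss for sub-Gaussian or sparse adversaries.

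## 2 Preliminaries

**Definition 2.1 (Convex order).** For integrable random vectors, $\Delta\preceq Y$ means that $\mathbb Ef(\Delta)\le\mathbb Ef(Y)$ for all convex $f:\mathbb R^d\to\mathbb R$.

Let $\widehat{\mathbb P}=\frac1N\sum_i\delta_{X_i}$, and let $f$ be the loss at a fixed model parameter. The martingale DRO risk of [14] and the risk under a noise $Y$ are
$$
L_f(\widehat{\mathbb P},\rho)=\sup\big\{\mathbb Ef(X+\Delta):X\sim\widehat{\mathbb P},\ \mathbb E[\Delta|X]=0,\ \mathbb E\|\Delta\|^2\le\rho\big\},
$$
$$
\mathcal N_f(\widehat{\mathbb P},Y)=\frac1N\sum_{i=1}^N\mathbb Ef(X_i+Y).
$$
Mahalanobis costs reduce to this case by a linear change of variables.

**Proposition 2.2 ([14, Proposition 3.2]).** If $f(x)=\ell(\beta^\top x)$ with $\ell''\equiv\gamma>0$, then $L_f(\widehat{\mathbb P},\rho)=\mathbb E_{\widehat{\mathbb P}}f+\frac{\gamma\rho}2\|\beta\|^2$.

Every convex function is an increasing limit of finite maxima of its supporting affine functions. By monotone convergence, it suffices to prove our comparisons for
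$$
f(x)=\max_{k\le n}\,(a_k^\top x+b_k),\qquad a_1,\dots,a_n\text{ distinct}.\tag{2.1}
$$
Let $\theta$ be uniform on the unit sphere. For a nonempty proper subset $J$ of the indices, put
$$
\kappa_J=\frac{\mathbb E\,\mathrm{Leb}\{t:\{k:a_k^\top\theta>t\}=J\}}{\mathbb E|\theta_1|}.
$$
The standard embedding of Euclidean space in $L^1$ then reads
$$
\|a_j-a_k\|=\sum_{J\text{ separating }j,k}\kappa_J.\tag{2.2}
$$

The following inequality underlies all our results.

**Theorem 2.3 (Cut inequality).** Let $Y$ be standard Gaussian, or uniform on a centered sphere in dimension $d\ge3$. Put $I(q)=\max\{\mathbb E[Y_1\mathbf 1_A]:\mathbb P(A)=q\}$. For $f$ as in (2.1) and every probability vector $p$,
$$
\mathbb Ef(Y)\ge\sum_J\kappa_J\,I(p(J))+p^\top b.
$$

**Remark 2.4.** The proof combines semi-discrete optimal transport with classical isoperimetry. In the Gaussian case it is a relative of the Maurey–Pisier inequality [16], applied to the gradient of a convex function.

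**Notation.** The norm $\|\cdot\|$ is Euclidean, $Y_1$ is the first coordinate of $Y$, and $p(J)=\sum_{k\in J}p_k$. We write $G$ for a standard Gaussian vector, and $\phi,\Phi$ for the standard normal density and distribution function.

## 3 Robustness Certificates

We first give the adversary a random budget. We then relax its martingale constraint, and finally let it choose the size of its own perturbations.

**Assumption 3.1.**

(i) The loss $f:\mathbb R^d\to\mathbb R$ is convex.

(ii) The noise $Y$ is rotation invariant, $d\ge3$, and $\mu:=\mathbb E|Y_1|\in(0,\infty)$.

Gaussian noise is also covered for $d\le2$, by adding unused coordinates.

### 3.1 Martingale Constraints with a Random Budget

A budget $R\ge0$ is drawn independently of $X$. The adversary sees both, and must satisfy $\|\Delta\|\le R$ and $\mathbb E[\Delta|X,R]=0$. Its worst-case risk is
$$
\mathcal M_f(\widehat{\mathbb P},R)=\frac1N\sum_{i=1}^N\mathbb E\,m_f(X_i,R),
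$$
where
$$
m_f(x,r)=\sup\{\mathbb Ef(x+rV):\|V\|\le1,\ \mathbb EV=0\}.
$$
The function $m_f(x,\cdot)$ is convex and nondecreasing. Every such adversary is feasible in the model of [14] with $\rho=\mathbb ER^2$.

**Theorem 3.2 (Noise injection is martingale robust).** Every convex loss satisfies
$$
\mathcal M_f(\widehat{\mathbb P},|Y_1|)\le\mathcal N_f(\widehat{\mathbb P},Y).\tag{3.1}
$$
If $f$ depends only on an orthogonal projection of rank $k$, then also
$$
\mathcal N_f(\widehat{\mathbb P},Y)\le\mathcal M_f\big(\widehat{\mathbb P},\|(Y_1,\dots,Y_k)\|\big).\tag{3.2}
$$
In particular, (3.1) is an equality for $f(x)=\ell(\beta^\top x)$ with any convex $\ell$.

*Proof.* For (3.2), the adversary plays the projection of $Y$, which is centered given its norm.

For (3.1), we may take a single sample at the origin and $f$ as in (2.1), since $f_n\uparrow f$ implies $m_{f_n}\uparrow m_f$. For probability vectors $\lambda$, define
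$$
\mathcal E(\lambda)=\sum_{j<k}\lambda_j\lambda_k\|a_j-a_k\|,\qquad
F(s)=\max_\lambda\,\{s\,\mathcal E(\lambda)+\lambda^\top b\}.
$$
This is Björck's distance-energy problem [4] with an added linear term. Choose a maximizer $\lambda^s$ measurably in $s$.

By Archimedes' theorem, $Y_1=SU$, where $S=\|(Y_1,Y_2,Y_3)\|$ and $U$ is uniform on $[-1,1]$ and independent of $S$. We claim that
$$
\mathbb Ef(Y)\ge\mathbb EF(S).\tag{3.3}
$$
After conditioning on $\|Y\|$, we may assume that $Y$ is uniform on a sphere; radius zero is trivial. Put $p=\mathbb E\lambda^S$. The event $\{U>1-2\lambda^S(J)\}$ has probability $p(J)$, so
$$
I(p(J))\ge\mathbb E\big[S\,\lambda^S(J)(1-\lambda^S(J))\big].
$$
By (2.2), $\sum_J\kappa_J\lambda(J)(1-\lambda(J))=\mathcal E(\lambda)$. Theorem 2.3 now gives (3.3).

The function $F$ is convex and Lipschitz, and $F'(s)=\mathcal E(\lambda^s)$ wherever it is differentiable. At such an $s$, first-order optimality of $\lambda^s$ gives, for every $k$,
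$$
s\sum_j\lambda^s_j\|a_k-a_j\|+b_k\le2s\,\mathcal E(\lambda^s)+(\lambda^s)^\top b=(sF(s))'.
$$
Let $c=\sum_j\lambda_j^sa_j$. By Jensen's inequality, every $x$ with $\|x\|\le s$ satisfies
$$
f(x)-c^\top x\le\max_k\{s\|a_k-c\|+b_k\}\le(sF(s))'.
$$
The linear term has mean zero under a centered perturbation. Hence $m_f(0,s)\le(sF(s))'$ for almost every $s$, and
$$
F(s)\ge\frac1s\int_0^sm_f(0,r)\,\mathrm dr=\mathbb E\,m_f(0,s|U|).
$$
Together with (3.3), this proves (3.1). ∎

**Example 3.3 (Regression and classification).** For a quadratic linear model, both sides of (3.1) equal the Tikhonov objective of Proposition 2.2 with $\rho=\mathbb EY_1^2$. For logistic, hinge or quantile loss, training with noise $\sigma G$ is exactly martingale DRO with budget $\sigma|G_1|$. For linear softmax classification with $K\le d+1$ classes, the noisy risk lies between the DRO risks with chi-distributed budgets $\sigma\chi_1$ and $\sigma\chi_{K-1}$.

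### 3.2 Perturbed Martingale Constraints

In the spirit of [14], we now allow some bias. For $\epsilon\in[0,1]$, define $m_f^\epsilon$ like $m_f$, with $\|\mathbb EV\|\le\epsilon$ in place of $\mathbb EV=0$. At $\epsilon=1$ this is the usual norm-bounded adversary.

**Theorem 3.4 (All certified budgets).** For an integrable budget $R$, the following are equivalent.

(a) $(1+\epsilon)\,\mathbb E(R-t)_+\le\mathbb E(|Y_1|-t)_+$ for all $t\ge0$.

(b) For every convex $f$, every $x$ and every $g\in\partial f(x)$,
$$
\mathbb E\,m^\epsilon_f(x,R)\le\mathbb Ef(x+Y)+\epsilon\,\mathbb E[R]\,\|g\|.
$$

Thus bias is paid for by an input-gradient penalty, as [14] found for least squares.

**Remark 3.5.** For a constant budget $r$, condition (a) says that $(1+\epsilon)r\le\mu$. At $\epsilon=0$ we obtain
$$
\mathbb E\Delta=0,\quad\|\Delta\|\le\mathbb E|Y_1|\quad\Longrightarrow\quad\Delta\preceq Y,
$$
and the radius cannot be increased. Testing on support functions gives Linhart's inequality. For $Y$ uniform on the unit sphere of $\mathbb R^3$, the radius is $1/2$. By Strassen's theorem [18], that case is the joint measurability theorem of [20, 17].

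### 3.3 Budgets Chosen by the Adversary

In the model of [14], the adversary can concentrate its budget on a few samples. For Lipschitz losses, the resulting gap depends on the noise only through $\mu$.

**Theorem 3.6 (Exact gap).** Taking the supremum over all finite data sets and all convex 1-Lipschitz losses,
$$
\sup\big\{L_f(\widehat{\mathbb P},\rho)-\mathcal N_f(\widehat{\mathbb P},Y)\big\}=
\begin{cases}\rho/(4\mu),&\rho\le4\mu^2,\\ \sqrt\rho-\mu,&\rho\ge4\mu^2.\end{cases}
$$

For Gaussian or uniform-ball noise, a bound of order $\rho/\mu$ also follows from randomized smoothing estimates [9].

The adversary may also correlate the direction of a perturbation with its size. Theorem 3.2 does not extend unchanged to this case, because sending all large perturbations to one side doubles the expectation of a distant hinge. Given $R\ge0$ with $0<\mathbb ER<\infty$, let $\sigma_d(R)$ be the infimum of all $\sigma$ such that $\Delta\preceq\sigma G$ for every $\Delta$ in $\mathbb R^d$ with
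$$
\mathbb E\Delta=0,\qquad\mathbb P(\|\Delta\|>t)\le\mathbb P(R>t)\quad\text{for all }t.
$$

**Theorem 3.7 (Tail envelopes).** For every $d\ge1$,
$$
\sigma_1(R)\le\sigma_d(R)\le\max\{\sigma_1(R),\tfrac32\mathbb ER\}\le\tfrac65\,\sigma_1(R).
$$
Moreover, $\sigma_d(R)=\sigma_1(R)$ in each of the following cases:

(i) $\mathbb P(R=0)\ge1/2$;

(ii) $\mathbb P(R>t)=\min\{1,2e^{-t^2/2}\}$ for $t\ge0$.

**Example 3.8 (Norm-sub-Gaussian perturbations).** In case (ii), Davis and Power [8, Theorem 1] proved that $\sigma_1(R)=c_\star\approx2.30952$. The vectors in question are the norm-sub-Gaussian vectors of [12]. All of them are therefore dominated by $c_\star G$, and the constant is sharp in every dimension.

## 4 Closing Remarks

The agreement between noise injection and martingale robustness is an identity for all convex linear models and a sharp inequality for all convex losses. Theorem 3.7 leaves one gap. We expect that $\sigma_d(R)=\sigma_1(R)$ for every envelope, but we have proved this only under condition (C.1) below, which covers the cases stated. For other envelopes our bound loses a factor of at most $6/5$.

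## A Organization of the Appendix

Appendix B proves the cut inequality. Appendix C proves Theorems 3.4, 3.6 and 3.7. Appendix D contains the two lemmas used in these proofs.

## B The Cut Inequality

*Proof of Theorem 2.3.* In the spherical case, rescale to radius one. Discard the indices with $p_k=0$, which can only decrease $f$.

As in [1], minimize the convex function
$$
b'\mapsto\mathbb E\max_k(a_k^\top Y+b_k')-p^\top b'.
$$
It is unchanged when a constant is added to all $b'_k$. It is also at least $\max_kb'_k-p^\top b'$, so a minimizer exists. Hyperplanes have probability zero, so the function is differentiable. At a minimizer, the polyhedral cell $C_k$ on which index $k$ attains the maximum therefore has probability $p_k$. It follows that
$$
\mathbb Ef(Y)\ge\sum_k\mathbb E[a_k^\top Y\,\mathbf 1_{C_k}(Y)]+p^\top b.
$$

Let $\mathsf s$ be the surface measure of Lemma D.1, and put $\mathsf s_{jk}=\mathsf s(C_j\cap C_k)$. On this face, the inward normal of $C_k$ is $(a_k-a_j)/\|a_k-a_j\|$. The divergence theorem gives
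$$
\mathbb E[Y\mathbf 1_{C_k}(Y)]=\sum_{j\ne k}\mathsf s_{jk}\frac{a_k-a_j}{\|a_k-a_j\|}.
$$
Summing and using (2.2),
$$
\sum_k\mathbb E[a_k^\top Y\,\mathbf 1_{C_k}(Y)]
=\sum_{j<k}\mathsf s_{jk}\|a_j-a_k\|
=\sum_J\kappa_J\,\mathsf s\Big(\partial\bigcup_{k\in J}C_k\Big).
$$
By Lemma D.1, each boundary on the right has measure at least $I(p(J))$. ∎

## C Proof Details of the Robustness Certificates

### C.1 Proof of Theorem 3.4

Assume (a), and put $h(y)=f(x+y)-f(x)-g^\top y\ge0$. Let $V$ be feasible, with $\mathbb EV=\delta e$ for a unit vector $e$ and $0\le\delta\le\epsilon$. Adding mass $\delta$ at $-e$ to the law of $V$ and normalizing gives a centered law on the unit ball. Hence $\mathbb Eh(rV)\le(1+\epsilon)m_h(0,r)$, and
$$
m_f^\epsilon(x,r)\le f(x)+\epsilon r\|g\|+(1+\epsilon)m_h(0,r).
$$
The function $m_h(0,\cdot)$ is convex, nondecreasing and zero at zero. It is therefore a nonnegative mixture of the functions $(r-t)_+$ with $t\ge0$. By (a) and Theorem 3.2,
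$$
(1+\epsilon)\mathbb E\,m_h(0,R)\le\mathbb E\,m_h(0,|Y_1|)\le\mathbb Ef(x+Y)-f(x).
$$
This proves (b).

Conversely, apply (b) at $x=0$ to $f(y)=(y_1-t)_+$ with $t>0$. Taking $V=\pm e_1$ with probabilities $(1\pm\epsilon)/2$ gives (a) for $t>0$. Continuity gives it at $t=0$. ∎

### C.2 Proof of Theorem 3.6

For the upper bound, translate a sample to the origin and take $f$ as in (2.1), with $\|a_k\|\le1$. Let $\Delta$ be centered. Let $\lambda$ be the law of an index attaining the maximum at $\Delta$, and let $a$ be the corresponding random slope. Its variance satisfies
$$
v:=\mathbb E\|a-\mathbb Ea\|^2=\sum_{j<k}\lambda_j\lambda_k\|a_j-a_k\|^2\le\min\{1,2\mathcal E(\lambda)\}.
$$
Since $\mathbb ES=2\mu$, (3.3) gives $\mathbb Ef(Y)\ge\mu v+\lambda^\top b$. For any $\tau\ge\mu$,
$$
\mathbb Ef(\Delta)=\mathbb E[(a-\mathbb Ea)^\top\Delta]+\lambda^\top b
\le\tau v+\frac{\mathbb E\|\Delta\|^2}{4\tau}+\lambda^\top b.
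$$
Subtracting and averaging over the samples bounds the gap by $\tau-\mu+\rho/(4\tau)$. Take $\tau=\max\{\mu,\sqrt\rho/2\}$.

For the lower bound, let $f(x)=|x_1|$. Place a fraction $w$ of the samples at the origin and perturb them by $\pm\sqrt{\rho/w}\,e_1$. Send the other samples to infinity along $e_1$ and leave them unperturbed. The gap achieved tends to $\sqrt{\rho w}-\mu w$. Let $w$ tend to $\min\{1,\rho/(4\mu^2)\}$. ∎

### C.3 Proof of Theorem 3.7

Perturbations along one axis show that $\sigma_1\le\sigma_d$, so we may assume $\sigma_1<\infty$. Here $I(q)=\phi(\Phi^{-1}(1-q))$. This function is symmetric about $1/2$ and satisfies
$$
I'(q)=\Phi^{-1}(1-q),\qquad I''=-1/I,\qquad I'''\ge0\ \text{ on }(0,1/2].
$$

Let $W(q)$ be the integral over $(0,q)$ of the nonincreasing quantile function of $R$. Define $\bar q\le1/2$ by $W(\bar q)=\mathbb ER/2$. For $u$ uniform on $(0,1)$, the scalar $W'(u)\operatorname{sign}(\bar q-u)$ is centered and obeys the envelope. Hence
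$$
W\le\sigma_1I\quad\text{on }[0,\bar q].
$$
In particular, $\frac32\mathbb ER\le3\phi(0)\sigma_1<\frac65\sigma_1$.

Fix $\sigma\ge\sigma_1$ and rescale so that $\sigma=1$. Steps 1–3 prove that $\Delta\preceq G$ under condition (C.1), and Step 4 verifies that condition.

**Step 1: enlarging the envelope.** Put $I_0=\mathbb ER/2$. Choose $q_0\le\bar q$ with $I(q_0)=I_0$, and put $t=I'(q_0)$. Let $\bar r$ be a supergradient of $W$ at $\bar q$, and put $r=\max\{t,\bar r\}$. Concavity of $W$ and $I$ gives
$$
rq_0\le I_0\le r(1-q_0).
$$
The line $\Lambda(q)=I_0+r(q-q_0)$ thus meets $I$ again at some $q_1\in[0,q_0]$, with $q_1=q_0$ when $r=t$. It reaches $2I_0$ at $q_2=q_0+I_0/r\le1$. Put $I_1=I(q_1)$ and
$$
W_*=\begin{cases}I&\text{on }[0,q_1],\\ \Lambda&\text{on }[q_1,q_2],\\ 2I_0&\text{on }[q_2,1].\end{cases}
$$
This function is concave, and $W\le W_*$. On the middle interval, this follows from $W(q)\le I_0+\bar r(q-q_0)$.

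So $\|\Delta\|$ is below $W_*'(u)$ in the increasing convex order. By Strassen's theorem, we can realize a uniform $u$ jointly with $\Delta$ so that
$$
\mathbb E[W_*'(u)\mid\Delta]\ge\|\Delta\|.
$$

**Step 2: a comparison parabola.** Let
$$
Q(q)=I_0+t(q-q_0)-\eta(q-q_0)^2
$$
be the Hermite interpolant of $I$ at $q_1,q_0,q_0$. Thus $\eta=(r-t)/(q_0-q_1)$, or $\eta=1/(2I_0)$ if $q_1=q_0$.

The formulas for $I''$ and $I'''$ give $I_1\le1/(2\eta)\le I_0$ and $Q\le I$ on $[q_1,1/2]$. Let $v\ge q_0$ be the vertex of $Q$, and let $q_-<q_+$ be its roots. Assume that $q_2\le q_+\le1$, which is equivalent to
$$
\frac{I_0+t(1-q_0)}{(1-q_0)^2}\le\eta\le\frac{r(r+t)}{I_0}.\tag{C.1}
$$

Define a continuous nondecreasing map $\Pi$ from $[0,1]$ onto $[q_-,q_+]$ as follows. On $[0,q_1]$, let $\Pi(q)\le v$ solve $Q(\Pi(q))=I(q)$. On $[q_1,1]$, let $\Pi(q)=\min\{q,q_+\}$.

We claim that $\Pi$ is concave. This is clear if $q_1=0$. Otherwise, write $s=I'(q)$ and $s_1=I'(q_1)$. Differentiate $Q\circ\Pi=I$ twice and use $(Q')^2=4\eta(Q(v)-Q)$. On $(0,q_1)$, this shows that $\Pi''\le0$ is equivalent to
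$$
\phi(s)(1+s^2/2)\le Q(v).
$$
The left side decreases in $s\ge s_1$. At $s_1$ the inequality holds, because
$$
Q(v)=I_0+\frac{t^2}{4\eta}\ge I_1\Big(e^{(s_1^2-t^2)/2}+\frac{t^2}2\Big)\ge I_1\Big(1+\frac{s_1^2}2\Big).
$$
Finally, $\Pi'(q_1-)=I'(q_1)/Q'(q_1)\ge1$, since $Q\le I$ just to the right of $q_1$. The claim follows.

**Step 3: applying the cut inequality.** Define two measures on the probability space by
$$
\mathsf m=W_*'(u)\,\mathbb P,\qquad\mathsf n=\sqrt\eta\,\Pi'(u)\,\mathbb P.
$$
For a random variable $h\in[0,1]$, put $z=q_-+\mathbb E[h\Pi'(u)]$. Then $\mathsf n(h)\mathsf n(1-h)=Q(z)$. We claim that
$$
\min\{\mathsf m(h),\mathsf m(1-h)\}\le\mathsf n(h)\,\mathsf n(1-h)\le I(\mathbb Eh).\tag{C.2}
$$
Each inequality is invariant under $h\mapsto1-h$.

For the right inequality, assume $\mathbb Eh\le1/2$. Since $\Pi'$ is nonincreasing, $z=\Pi(q)$ for some $q\le\min\{\mathbb Eh,q_+\}$. Then $Q(z)\le I(q)\le I(\mathbb Eh)$.

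For the left inequality, assume $z\le v$. If $z\ge q_0$, then $Q(z)\ge I_0=\mathsf m(1)/2$. Otherwise, $z=\Pi(q)$ with $q<q_0$. On $(0,q_1)$, the ratio $W_*'/\Pi'$ equals $Q'\circ\Pi$, which decreases to $2r-t\ge r$. The ratio equals $r$ on $(q_1,q_2)$ and zero on $(q_2,q_+)$, and both densities vanish afterwards. The Neyman–Pearson lemma therefore gives $\mathsf m(h)\le W_*(q)$. Moreover, $W_*(q)\le Q(\Pi(q))$: there is equality on $[0,q_1]$, and $W_*$ is a chord of $Q$ on $[q_1,q_0]$. This proves (C.2).

Now take $f$ as in (2.1). Let $K$ be an index attaining the maximum at $\Delta$, and let $p$ be its law. Using in turn $\mathbb E\Delta=0$, Lemma D.2 with (2.2), and (C.2),
$$
\begin{aligned}
\mathbb E[a_K^\top\Delta]&\le\min_c\int\|a_K-c\|\,\mathrm d\mathsf m\\
&\le\sum_J\kappa_J\,\mathsf n(K\in J)\,\mathsf n(K\notin J)
\le\sum_J\kappa_JI(p(J)).
\end{aligned}
$$
Adding $p^\top b$ and applying Theorem 2.3 gives $\mathbb Ef(\Delta)\le\mathbb Ef(G)$.

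**Step 4: verifying (C.1).** First let $\sigma=\max\{\sigma_1,\frac32\mathbb ER\}$. After rescaling, $I_0\le1/3<\phi(0.59)$, so $t>0.59$.

Put $y(t)=\Phi(t)/\phi(t)$. Since $\eta\ge1/(2I_0)$, the left inequality in (C.1) follows from $y(t)\ge t+\sqrt{t^2+2}$. At $t=0.59$, the left side of this bound exceeds $2.15$ and the right side is below $2.13$. Thereafter $y'=1+ty>2$, while the right side has derivative below $2$.

If $q_1=q_0$, the right inequality in (C.1) reads $1/2\le2t^2$, which holds. Otherwise, $r(q_0-q_1)=I_0-I_1$ turns it into
$$
I_1(r+t)\le2tI_0.
$$
This is trivial if $q_1=0$. If $q_1>0$, then $r=\mathbb E[G_1\mid t<G_1<s_1]\le(t+s_1)/2$. The function $\phi(s)(s+3t)/2$ decreases for $s\ge t\ge1/2$, and equals $2tI_0$ at $s=t$. So the inequality holds, which proves the general bound.

In case (i), $\bar q\le1/4$. Hence $\frac32\mathbb ER\le3I(1/4)\sigma_1<\sigma_1$, and the general bound gives equality.

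In case (ii),
$$
W(q)=qx+2\int_x^\infty e^{-y^2/2}\,\mathrm dy,\qquad x=\sqrt{2\log(2/q)}.
$$
Thus $\mathbb ER\approx1.7766$ and $\bar r\approx1.8033$. Rescaling by $\sigma=c_\star$ gives
$$
I_0\approx0.3846,\qquad q_0\approx0.3934,\qquad t\approx0.2704,\qquad r\approx0.7808.
$$
We have $\Lambda(0.06)>0.124>I(0.06)$ and $\Lambda(0.1)<0.156<I(0.1)$. Therefore $0.06<q_1<0.1$, and $1.52<\eta<1.75$. The lower endpoint in (C.1) is below $1.50$ and the upper endpoint is above $2.1$, so (C.1) holds. ∎

## D Useful Technical Lemmas

**Lemma D.1 (Isoperimetry).** For standard Gaussian $Y$, let $\mathsf s$ be $\mathcal H^{d-1}$ weighted by the Gaussian density. For $Y$ uniform on $\mathbb S^{d-1}$ with $d\ge3$, let $\mathsf s$ be $\mathcal H^{d-1}$ restricted to the open unit ball and divided by $\mathcal H^{d-1}(\mathbb S^{d-1})$. Then every finite union $A$ of full-dimensional polyhedra satisfies $\mathsf s(\partial A)\ge I(\mathbb P(Y\in A))$.

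*Proof.* The first case is the Gaussian isoperimetric inequality [6, 19]. The second is also classical (compare [5]), and we recall a proof.

In terms of their endpoints on the sphere, the invariant measure on lines has density proportional to $\|x-y\|^{3-d}$. A chord with exactly one endpoint in $A$ meets $\partial A$. With $E=A\cap\mathbb S^{d-1}$, Crofton's formula therefore gives
$$
\mathsf s(\partial A)\ge c_d\int_E\int_{E^c}\|x-y\|^{3-d}\,\mathrm dx\,\mathrm dy,
$$
with equality for half-spaces. The kernel is integrable and nonincreasing in the distance. By the rearrangement inequality of [2], caps maximize its integral over $E\times E$ among sets of given measure, so they minimize the right side. For a half-space, the divergence theorem gives $\mathsf s(\partial A)=I(\mathbb P(Y\in A))$. ∎

**Lemma D.2 (From cuts to vectors).** Let $\mathsf m,\mathsf n$ be finite measures such that
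$$
\min\{\mathsf m(h),\mathsf m(1-h)\}\le\mathsf n(h)\,\mathsf n(1-h)
$$
for all measurable $h$ with values in $[0,1]$. Then every measurable map $a$ with finitely many values in $\mathbb R^d$ satisfies
$$
\min_c\int\|a-c\|\,\mathrm d\mathsf m\le\frac12\iint\|a(\omega)-a(\omega')\|\,\mathrm d\mathsf n\,\mathrm d\mathsf n.
$$

*Proof.* Translate so that $c=0$ is optimal. By first-order optimality, $a=\alpha e$ with $\alpha=\|a\|$, $\|e\|\le1$ and $\int e\,\mathrm d\mathsf m=0$. Projecting on the longer of two vectors gives
$$
\|a-a'\|\ge\max(\alpha,\alpha')-\min(\alpha,\alpha')\,e^\top e'.
$$
With $T_s=\{\alpha>s\}$, the right side of the claim is therefore at least
$$
\int_0^\infty\frac12\Big[\mathsf n(1)^2-\mathsf n(T_s^c)^2-\Big\|\int_{T_s}e\,\mathrm d\mathsf n\Big\|^2\Big]\mathrm ds.
$$

Fix $s$, and choose a unit vector $\theta$ along $\int_{T_s}e\,\mathrm d\mathsf n$. Put
$$
h_\pm=\tfrac12(1\pm\theta^\top e)\mathbf 1_{T_s}.
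$$
The integrand equals $\sum_\pm\mathsf n(h_\pm)\mathsf n(1-h_\pm)$. Since $\int e\,\mathrm d\mathsf m=0$, both $\mathsf m(h_\pm)$ are at most $\mathsf m(1)/2$. By hypothesis, the integrand is thus at least $\mathsf m(h_+)+\mathsf m(h_-)=\mathsf m(T_s)$. Integrating over $s$ gives $\int\|a\|\,\mathrm d\mathsf m$. ∎
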